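# Unary Losses Suffice for Hashing with Arbitrary Similarities: A Tight Trade-off Between Centers and Training Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hash functions are often trained with unary losses, which compare each item with a few centers, in place of the triplet loss. The known justifications are one-sided bounds that need class labels or tightly clustered codes. We prove that unary losses suffice to minimize the triplet loss globally, for every similarity and every class of networks, and we determine their cost. Let $1/\kappa$ be the fraction of triples that are valid triplets, so that $\kappa=\Theta(C)$ for $C$ balanced classes. First, for every convex Lipschitz triplet loss and every $P\ge1$, we give a polynomial-time reduction to $\tilde O(1+\kappa/P)\,\mathrm{poly}(1/\varepsilon)$ unary problems with $P$ learned centers each. A head whose size does not depend on the number of items combines the solutions into an embedding within $\varepsilon$ of the best network in the class. Second, for every bounded loss, including the ranking error, $O(\varepsilon^{-3}\log 2\kappa)$ unary problems suffice at unchanged code length, with exhaustive post-processing. Third, the trade-off is optimal up to logarithmic factors at constant accuracy. With fewer runs, no black-box method attains ranking error below $0.49$, even when the class contains a perfect hash function. In particular, learning the centers can reduce the number of training runs exponentially.

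## I. Introduction

Supervised hashing maps data to short binary codes so that Hamming distance reflects a given similarity. The triplet loss expresses this goal directly, but it has up to $n^3$ terms on $n$ items, and each term couples three outputs of the network. A *unary* loss has one term per item and is trained like a classifier.

Zhang, Li and Zhang [1] connected the two. Using the triangle inequality, they bounded the triplet loss by a unary loss with one learned center per class. Related bounds appear in [2]–[4]. These results leave two gaps. They need labels, or codes that already lie close to their centers, and [1] ends by asking for a unary loss that uses only pairwise similarity. They are also upper bounds. When the network cannot collapse each class to a point, the minimizer of the bound need not be close to optimal for the triplet loss.

Both gaps belong to one question. Suppose that we can train a class of networks on unary losses. Can we then do as well as the network with the smallest triplet loss, and how much unary training does this take?

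### A. Our Proposal

We use the similarity to random landmarks as pseudo-labels and fit them by boosting a unary loss. We then infer free codes for the training items, restricted to codes that are nearly uncorrelated with the errors of the fitted model. Every network in the class satisfies this restriction. Conversely, any codes that satisfy it can be imitated by a small head, or else the attempt improves the model.

The contributions are as follows.

1. For convex losses, we reduce global triplet loss minimization to $\tilde O(1+\kappa/P)\,\mathrm{poly}(1/\varepsilon)$ unary problems with $P$ centers, in polynomial time (Theorem 1). We assume no labels, cluster structure or realizability.
2. For arbitrary bounded losses, we give a reduction that preserves the code length (Theorem 2).
3. We prove a matching lower bound on the product of the number of runs and the number of centers (Theorem 3). We also show that minimizing one fixed unary loss, without a head, cannot give such a guarantee (Proposition 1).

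Section II reviews related work. Section III introduces the model and the Landmark Unary Loss. Sections IV and V give the two reductions, Section VI gives the lower bound, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

*1) Unary and proxy losses.* The bound of [1] was extended to cross-modal hashing in [4]. The bound of [2] has an error governed by the distance from the data to the proxies. Do et al. [3] use fixed centroids, and their bound becomes tight when the classes collapse onto equidistant centroids. Fixed centers are also used in [5]. Sablayrolles et al. [6] observed that classifiers are strong baselines for hashing with labels.

*2) Hashing from pairwise similarity.* Two-step hashing [7] infers free codes and then fits classifiers to them. The method of auxiliary coordinates [8] alternates these steps, without a global guarantee. Column generation [9] adds one bit at a time, but its subproblem is still pairwise. Similarities to random landmarks were used as features by Balcan and Blum [10].

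*3) Boosting and omniprediction.* Lemma 1 is the standard potential argument for multiaccuracy [11], [12]. Testing a predictor against both a class and its own decisions comes from omniprediction and decision calibration [13]–[15]; see [16] for recent developments. Those results concern losses of a single prediction. The hybrid argument in Theorem 2 follows the approach to dense Max-Cut in [17]. We also use the Frank–Wolfe method [18], matrix sampling [19], truncated Gaussian rounding [20] and Feige's inequality [21]. Random decoy hypotheses are familiar from lower bounds for boosting [22], [23].

To our knowledge, neither a reduction with a global guarantee from the triplet loss to unary losses, nor a lower bound for such reductions, was previously known.

## III. Unary Loss for Arbitrary Similarities

### A. Revisiting the Triplet Ranking Loss

Let $X$ be a set of $n$ training items. The symbols $\mathbb E_x$, $\mathbb E_j$ and $\mathbb E_k$ denote uniform averages over items or indices. The supervision is a nonzero weight function $t:X^3\to[0,1]$ that vanishes unless its arguments are distinct. A pairwise similarity $S$ gives weight one to the triples with $(x,x^+)\in S$ and $(x,x^-)\notin S$. The multilabel weights of [1] are covered after rescaling. Put

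$$\kappa=1/\mathbb E_{x,x^+,x^-}\,t(x,x^+,x^-).$$

For $C\ge2$ balanced classes of size at least two, $C\le\kappa\le4C$. Thus $\kappa$ is an effective number of classes.

For an embedding $v$, let $D_v(x,y)=\frac12(1-\langle v(x),v(y)\rangle)$. We scale binary codes to lie in $Z_r=\{\pm1/\sqrt r\}^r$. Then $D_v$ is the normalized Hamming distance for binary codes, and a quarter of the squared distance for unit vectors. The triplet loss is

$$L(v)=\kappa\,\mathbb E_{x,x^+,x^-}\,t(x,x^+,x^-)\,g\big(D_v(x,x^+),D_v(x,x^-)\big).\tag{1}$$

The *ranking error* $\mathrm{Err}(v)$ is the weighted fraction of triplets with $D_v(x,x^+)>D_v(x,x^-)$, where ties count one half. For the hinge loss $g(a,b)=[m+a-b]_+$, we have $\mathrm{Err}\le L/m$.

### B. Unary Problems and Heads

Let $\mathcal H$ be any class of maps into the unit sphere of $\mathbb R^r$. We call its members *networks*, and we call $\mathcal H$ a *hash class* if they take values in $Z_r$. A *unary problem* is

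$$\min_{h\in\mathcal H,\ c\in\mathcal C}\ U(h;c),\qquad U(h;c)=\mathbb E_x\,u(x,h(x);c).\tag{2}$$

Here $c=(c_1,\dots,c_P)$ is a list of centers from a finite set $\mathcal C$. The problem has $B$ *center bits* if $|\mathcal C|\le2^B$, so fixed centers correspond to $B=0$. The function $u$ may depend on the supervision and on the solutions of earlier problems.

An algorithm accesses $\mathcal H$ only through a solver for (2), and it may evaluate the returned networks $h_1,\dots,h_T$. It outputs

$$v(x)=\Phi(h_1(x),\dots,h_T(x)).$$

We call $\Phi$ the *head*. Its size must be bounded independently of $n$, which rules out memorizing the training set. The head may use shared random coins and independent coins for each item.

Without a head, the value of a unary loss does not distinguish good hash functions from bad ones.

**Proposition 1.** *Take two balanced classes, with $4\mid n$ and $3\mid r$. For every unary loss with $u\in[0,1]$ and $B$ center bits, there are $h^*,h':X\to Z_r$ with $\mathrm{Err}(h^*)\le2e^{-r/6}$, $\mathrm{Err}(h')\ge1/4$, and*

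$$\min_cU(h';c)\le\min_cU(h^*;c)+\sqrt{(B+2)/(2n)}.$$

### C. Landmark Unary Loss

Both reductions construct pseudo-labels $w_1,\dots,w_J:X\to[0,\kappa]$ with masses $m_j=\mathbb E_xw_j(x)\le1$. We predict them from scores $f_j$, initially zero, by

$$q_j(x)=m_j\,e^{f_j(x)}\big/\mathbb E_ye^{f_j(y)}.$$

The normalizing constant is stored, so $q_j$ is defined on new inputs too. The *Landmark Unary Loss* is

$$\Lambda(q)=\mathbb E_x\mathbb E_j\big[q_j(x)-w_j(x)\ln q_j(x)\big].$$

Given maps $\tau_j$ into a Euclidean unit ball, an *update with $(\tau_j)$* is

$$e_j=\mathbb E_x(w_j(x)-q_j(x))\tau_j(x),\qquad f_j\leftarrow f_j+\langle e_j,\tau_j\rangle.\tag{3}$$

Its *gain* is $\mathbb E_j\|e_j\|^2$.

**Lemma 1.** *An update decreases $\Lambda$ by at least half its gain. The gains of any sequence of updates sum to at most $2\ln(2\kappa)$.*

## IV. Landmark Unary Hashing

**Theorem 1.** *Let $g:\mathbb R^2\to\mathbb R$ be convex and 1-Lipschitz in each argument. Let $P\ge1$ and $0<\varepsilon<1/2$. There is a randomized algorithm that, for every $t$ and $\mathcal H$, solves*

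$$T=O\!\left(\frac1{\varepsilon^4}\Big(1+\frac{\kappa}{P\varepsilon^4}\Big)\log^3\frac\kappa\varepsilon\right)$$

*unary problems, each with at most $P$ centers of $O(r\log(r\kappa/\varepsilon))$ bits apiece. Its other work takes expected time $\mathrm{poly}(n,\kappa,r,1/\varepsilon)$. With probability at least $0.9$, it outputs a head with $\mathrm{poly}(\kappa,r,1/\varepsilon)$ parameters that computes:*

*(a) an embedding $v$ into a Euclidean unit ball with $L(v)\le\inf_{h\in\mathcal H}L(h)+\varepsilon$;*

*(b) a randomized hash function $\hat h$ with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ bits such that $\mathbb E\,L(\sqrt\lambda\,\hat h)\le\inf_{h\in\mathcal H}L(h)+\varepsilon$, where $\lambda=O(\log(1/\varepsilon))$.*

The scale $\lambda$ does not affect Hamming ranking. For the hinge loss, (b) therefore gives $\mathbb E\,\mathrm{Err}(\hat h)\le(\inf_{\mathcal H}L+\varepsilon)/m$. Throughout this section, $\delta=\varepsilon/33$.

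### A. Overall Architecture

The loss (1) is convex in the Gram matrix of $v$, and concatenating embeddings averages their Gram matrices. The Frank–Wolfe method therefore reduces (1) to $O(\delta^{-2})$ problems of minimizing

$$Q_A(v)=\mathbb E_{x,y}A(x,y)\langle v(x),v(y)\rangle,\qquad A=A^{\mathsf T},\quad |A|\le\kappa,\quad\mathbb E_{x,y}|A|\le1.\tag{4}$$

This problem is still pairwise, and it is not convex in $v$. Solving it with unary problems is the main step.

### B. Loss Function

Let $d(y)=1+\mathbb E_x|A(x,y)|$. Draw landmarks $y_1,\dots,y_K$ independently with probability proportional to $d$. They define $J=2K$ pseudo-labels

$$w_{k,\pm}(x)=[\pm A(x,y_k)]_+/d(y_k).$$

For a family $a=(a_j)$ of real functions and a vector-valued map $v$, write

$$\|v\|_a^2=\mathbb E_j\big\|\mathbb E_xa_j(x)v(x)\big\|^2,\qquad\rho(v)=\|v\|_{w-q}.$$

The quantity $\|v\|_a$ satisfies the triangle inequality in both $v$ and $a$. An update with all $\tau_j=v$ has gain $\rho(v)^2$.

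**Lemma 2.** *There is an integer $K_0=O(\kappa\delta^{-4}\log(\kappa/\delta))$ such that, for $K\ge K_0$, the landmarks pass a polynomial-time test with probability at least $1/2$. If they pass, then all maps $v,z$ from $X$ into a common Euclidean unit ball satisfy*

$$|Q_A(v)-Q_A(z)|\le8\sqrt{\|v-z\|_w^2+2\delta^2}.$$

We may assume $P\le K_0$. Choose $K\in[K_0,2K_0]$ divisible by $P$, and split the labels into groups $I_1,\dots,I_P$ of size $s=J/P$. A *probe* draws independent uniform signs $\sigma_j$, sets

$$\alpha_p(x)=s^{-1/2}\sum_{j\in I_p}\sigma_j\big(w_j(x)-q_j(x)\big),$$

and solves the unary problem

$$\min_{h,c}\ \mathbb E_x\frac1P\sum_{p=1}^P\Big[\alpha_p(x)\|h(x)-c_p\|^2+\|c_p\|^2\Big].\tag{5}$$

The centers range over a grid of spacing $\delta/(2\sqrt r)$ covering $[-2\sqrt s,2\sqrt s]^r$. As in [1], each item is pulled toward some centers and pushed away from others. Put

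$$Y(h)=\frac1P\sum_p\|\mathbb E_x\alpha_p(x)h(x)\|^2.$$

The probe *succeeds* if the returned network has $Y(h)\ge\delta^2/8$.

**Lemma 3.** *A successful probe returns $h$ with $\rho(h)^2\ge\delta^2/(8s)$. If some network has $\rho>\delta$, then a probe succeeds with probability at least $3/16$. This holds even if (5) is solved with additive error $\delta^2/16$.*

### C. Relaxation

When repeated probes fail, every network has $\rho\le\delta$ with high probability. The following problem is then a relaxation of minimizing (4) over $\mathcal H$:

$$\min_{z:X\to\mathbb R^n}Q_A(z)\quad\text{subject to}\quad\rho(z)\le\delta,\quad\|z(x)\|\le1\ \text{ for all }x.\tag{6}$$

It is a semidefinite program in the Gram matrix of $z$. Its solution is a table of $n$ free vectors, which we imitate by solving

$$\min_{v:\ \|v(x)\|\le1}\ \|v-z\|_q^2+\delta^2\,\mathbb E_x\|v(x)\|^2.\tag{7}$$

**Lemma 4.** *The minimizer of (7) satisfies $\|v-z\|_q\le\delta$. It has the form*

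$$v(x)=\Pi\big(\mathbb E_jq_j(x)b_j\big),\tag{8}$$

*where $\Pi$ is the projection onto the unit ball and $\|b_j\|\le2/\delta^2$.*

Thus $v$ is a linear layer on the predicted pseudo-labels, followed by a projection. Its values span at most $J$ dimensions, and we store it in coordinates for that span.

### D. Optimization

Draw landmarks until they pass the test, set all scores to zero, and proceed as follows.

1. Run up to $R$ probes. If one succeeds and returns $h$, update with $\tau_j=h$ and repeat this step.
2. Find a feasible $z$ for (6) whose value is within $\delta$ of the optimum.
3. Compute $v$ from (7).
4. If $\rho(v)>\delta$, update with $\tau_j=v$ and go to Step 1. Otherwise return $v$.

**Proposition 2.** *Let $N_u=16s\delta^{-2}\ln(2\kappa)$. The procedure makes at most $N_u$ updates and $R(N_u+1)$ probes. With probability at least $1-(N_u+1)(13/16)^R$, its output satisfies*

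$$Q_A(v)\le\inf_{h\in\mathcal H}Q_A(h)+28\delta.$$

A weak solver is enough. If it only guarantees $Y(h)\ge\beta\sup_{\mathcal H}Y$, we multiply the success threshold by $\beta$, and $N_u$ grows by the factor $1/\beta$.

If $P=1$ and the bits are chosen freely from a class $\mathcal F$, then maximizing $Y$ means maximizing $|\mathbb E_x\alpha_1(x)f(x)|$ over $f\in\mathcal F$. In this case Theorem 1 reduces the triplet loss to weighted binary classification.

### E. Generalization

Because the head is small, the guarantee extends to unseen data.

**Corollary 1.** *Let the items be drawn independently from a distribution, and let $t$ be a fixed weight function with population mean $1/\kappa$. Let $\mathcal H$ be a hash class whose bits belong to a class of VC dimension $V$. Then $n=\mathrm{poly}(V,r,\kappa,1/\varepsilon)$ items suffice for (a) and (b) to hold for the population loss, with $2\varepsilon$ in place of $\varepsilon$ and with probability at least $0.8$.*

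The training cost is then independent of the size of the database, and encoding the database takes linear time.

## V. Extension to Non-Convex Losses

The code length in Theorem 1 is set by $\varepsilon$. A polynomial-time version that preserved the length would solve Max-Cut. Indeed, when $r=P=1$ and $\mathcal H$ contains all binary functions, the unary problems are easy, whereas (1) with $g(a,b)=1-b$ contains Max-Cut. If we allow exhaustive search over the centers, we can preserve the length and also drop convexity.

For any $\ell:Z_r^3\to[0,1]$, let

$$L_\ell(h)=\kappa\,\mathbb E_{x,x^+,x^-}\,t(x,x^+,x^-)\,\ell(h(x),h(x^+),h(x^-)).$$

This includes the ranking error and, after rescaling, every triplet loss on binary codes considered in [1].

**Theorem 2.** *Let $\mathcal H$ be a hash class of length $r$, and let $0<\varepsilon<1/2$. Given $\kappa$ and query access to $t$ and $\ell$, an algorithm solves $O(\varepsilon^{-3}\log2\kappa)$ unary problems, each with $O(\kappa r/\varepsilon^2)$ centers in $Z_r$. Its other work takes expected time $n\,2^{O(\kappa r^2/\varepsilon^3)}$. With probability at least $0.9$, it outputs a randomized $r$-bit hash function with*

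$$\mathbb E\,L_\ell(\hat h)\le\min_{h\in\mathcal H}L_\ell(h)+\varepsilon.$$

*The head has $\mathrm{poly}(\kappa,r,1/\varepsilon)$ parameters and is evaluated by a search over $Z_r$.*

The landmarks are now *contexts*. A context $\omega$ specifies one open position of a triplet and two items for the other positions. Let $t_\omega(x)$ be the weight of the triplet obtained by inserting $x$. Let $\ell_\omega(z;c)$ be the loss with the code $z$ in the open position and the codes $c\in Z_r^2$ in the other two. Put

$$d(\omega)=1+\kappa\,\mathbb E_xt_\omega(x),\qquad w_\omega(x)=\kappa\,t_\omega(x)/d(\omega).$$

The uniform mean of $d$ is 2. Let $\nu$ be the distribution on contexts with density $d/2$.

Set $\delta=\varepsilon/274$, $M=\lceil1/\delta\rceil$ and $K=\lceil8(r+1)\kappa/\delta^2\rceil$. We train $M$ blocks in turn. Each block draws fresh contexts $\omega_1,\dots,\omega_K\sim\nu$ and uses the pseudo-labels $w_k=w_{\omega_k}$. For $c\in(Z_r^2)^K$, define

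$$F_a(\varphi;c)=\mathbb E_x\mathbb E_k\,a_k(x)\,\ell_{\omega_k}(\varphi(x);c_k),\qquad\varphi_c(x)=\arg\min_{z\in Z_r}\mathbb E_k\,q_k(x)\,\ell_{\omega_k}(z;c_k),$$

with ties broken in a fixed order. The block repeats two steps until neither causes an update.

1. Solve the unary problem $\min_{h,c}F_{w-q}(h;c)$. If the value is below $-\delta$, update with $\tau_k=\ell_{\omega_k}(h(\cdot);c_k)$.
2. Otherwise, search for $c$ with $F_{w-q}(\varphi_c;c)>\delta$. If one exists, update with $\tau_k=\ell_{\omega_k}(\varphi_c(\cdot);c_k)$.

Given centers $c^1,\dots,c^M$ for the blocks, each item chooses a uniform block $i$ and receives the code $\varphi_{c^i}(x)$ of that block. We choose the centers that minimize the expected loss on a random sample of triplets.

## VI. Optimality of the Trade-off

The lower bound allows arbitrary adaptive unary losses, an exact solver and unlimited computation. It holds already for class labels.

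**Theorem 3.** *Let $r\ge16\ln(4C)$ and $T(B+\ln(20T))\le10^{-7}C$. Let the similarity be given by $C$ balanced classes, with $n$ at least a suitable polynomial in $C$, $r$ and $W$. Consider a randomized algorithm that poses $T$ unary problems with $B$ center bits each and outputs one of $2^W$ possible heads. There are a hash class $\mathcal H$ of length $r$ and an exact solver such that:*

*(i) some $h^*\in\mathcal H$ has zero hinge loss with margin $1/4$;*

*(ii) with probability at least $0.8$, the output has ranking error at least $0.49$, averaged over the coins of the head.*

The proof hides $h^*$ among random decoys. There are enough decoys to match $h^*$ on each unary problem, but too few for any $T$ of them to reveal much about the labels.

On these instances, Theorem 1 with $\varepsilon=0.1$ gives ranking error at most $0.4$. Its head can be rounded to $\mathrm{poly}(\kappa,r)$ bits (Appendix B). Comparing the two theorems gives the following.

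**Corollary 2.** *Consider the hinge loss with margin $1/4$, accuracy $\varepsilon=0.1$, code length $r=\lceil16\ln(4\kappa)\rceil$, and centers of $\Theta(\log^2\kappa)$ bits with a sufficiently large constant. In the worst case, the number of unary problems with $P$ centers that are necessary and sufficient is*

$$\tilde\Theta(1+\kappa/P).$$

With $C$ learned centers, the number used in [1], $O(\log^3C)$ runs suffice. With fixed centers or fixed target codes, as in [3], [5], [7], [8], any black-box guarantee needs $\Omega(C/\log C)$ runs. This remains true when the targets are revised between runs.

## VII. Conclusion and Future Work

Unary training suffices to match the best network on the triplet loss, for any similarity. At constant accuracy, the number of runs times the number of centers must reach the effective number of classes, and this is enough up to logarithms.

The results are reductions and worst-case bounds. They presuppose a solver, possibly a weak one, for the unary problems, and we have not evaluated the algorithms experimentally. The best dependence on $\varepsilon$ remains open.

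## Appendix A. Conventions and Proofs for Section III

Running times count real arithmetic operations and evaluations of the loss. Strongly convex subproblems can be solved to exponentially small error in polynomial time. We treat them as solved exactly, since the slack in Proposition 2 absorbs this error.

Besides textbook inequalities, we use two published results.

**Fact 1** ([19, Theorem 3.1]). *Let $\xi$ be a random vector with $\|\xi\|^2\le\kappa$ and $\|\mathbb E\xi\xi^{\mathsf T}\|\le1$. For $K\ge2$ independent copies and an absolute constant $C_0$,*

$$\mathbb E\Big\|\frac1K\sum_k\xi_k\xi_k^{\mathsf T}-\mathbb E\xi\xi^{\mathsf T}\Big\|\le C_0\sqrt{\kappa\log K/K},$$

*provided that the right side is less than 1.*

**Fact 2** ([21]). *If $X_i\ge0$ are independent with means at most $\mu$, where $\mu>0$, then $\Pr[\sum X_i<\sum\mathbb EX_i+\mu]\ge1/13$.*

*Proof of Proposition 1.* Write $r=3b$. In every code below, the first $b$ bits are positive on one class and negative on the other.

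For $h^*$, choose the other $2b$ bits independently and uniformly for each item. A triplet is wrong or tied only if one $\mathrm{Bin}(2b,1/2)$ variable exceeds an independent copy by at least $b$. This has probability at most $e^{-b/2}$. By Markov's inequality, $\mathrm{Err}(h^*)\le2e^{-b/2}$ with probability at least $1/2$.

Split each class into equal halves. For a string $\zeta$ of $2b$ signs, let $h_\zeta$ end in $\zeta$ on the first halves and in $-\zeta$ on the second halves. A triplet is wrong whenever the positive has the opposite ending to the anchor and the negative has the same ending. Hence $\mathrm{Err}(h_\zeta)\ge1/4$.

For uniform $\zeta$, the code $h_\zeta(x)$ has the law of $h^*(x)$. So $\mathbb E\,U(h^*;c)=\mathbb E_\zeta U(h_\zeta;c)$ for each $c$. By Hoeffding's inequality, with probability at least $1-2^Be^{-B-2}>1/2$,

$$\min_cU(h^*;c)\ge\min_{\zeta,c}U(h_\zeta;c)-\sqrt{(B+2)/(2n)}.$$

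Choose $h^*$ satisfying both events, and let $h'$ be the minimizing $h_\zeta$. ∎

*Proof of Lemma 1.* Labels of mass zero contribute nothing. Since $\mathbb E_xq_j=m_j$, the loss $\Lambda$ differs by a constant from $\mathbb E_j\mathbb E_xw_j\ln(w_j/q_j)$. This quantity is nonnegative. Initially it is at most $\mathbb E_jm_j\ln(\kappa/m_j)\le\ln(2\kappa)$.

Under (3), its $j$th term changes by

$$-\mathbb E_xw_j\langle e_j,\tau_j\rangle+m_j\ln\mathbb E_x\frac{q_j}{m_j}e^{\langle e_j,\tau_j\rangle}\le-\|e_j\|^2+\frac{m_j}2\|e_j\|^2\le-\frac12\|e_j\|^2.$$

The first inequality is Hoeffding's lemma, using $|\langle e_j,\tau_j\rangle|\le\|e_j\|$. ∎

## Appendix B. Proofs for Section IV

### A. The Quadratic Step

*Proof of Lemma 2.* Let $\bar d=\mathbb E_yd(y)\in[1,2]$, and let $\pi$ have density $d/\bar d$. Define $\xi_y\in\mathbb R^X$ by

$$\xi_y(x)=\frac{A(x,y)}{d(y)\sqrt{n\,d(x)}}.$$

Then $\|\xi_y\|^2\le\kappa\,\mathbb E_x|A(x,y)|/d(y)^2\le\kappa$.

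For a real function $\psi$, put $\tilde\psi(x)=\psi(x)\sqrt{d(x)/n}$. Then $\langle\xi_y,\tilde\psi\rangle=\mathbb E_xA(x,y)\psi(x)/d(y)$. By Cauchy–Schwarz and the symmetry of $A$,

$$\mathbb E_{y\sim\pi}\langle\xi_y,\tilde\psi\rangle^2\le\mathbb E_{y\sim\pi}\frac{\mathbb E_x|A(x,y)|\psi(x)^2}{d(y)}\le\mathbb E_xd(x)\psi(x)^2=\|\tilde\psi\|^2.$$

So Fact 1 applies. By Markov's inequality, for a suitable $K_0$,

$$\Big\|\frac1K\sum_k\xi_{y_k}\xi_{y_k}^{\mathsf T}-\mathbb E_{y\sim\pi}\xi_y\xi_y^{\mathsf T}\Big\|\le\delta^2$$

with probability at least $1/2$. This inequality is the test.

Now let $\psi=v-z$ and $\mu(y)=\mathbb E_xA(x,y)\psi(x)/d(y)$. Applying the test to each coordinate of $\psi$ and summing gives

$$\mathbb E_{y\sim\pi}\|\mu(y)\|^2\le\mathbb E_k\|\mu(y_k)\|^2+\delta^2\,\mathbb E_xd(x)\|\psi(x)\|^2\le4\|\psi\|_w^2+8\delta^2.$$

Here we used $\mu(y_k)=\mathbb E_x(w_{k,+}-w_{k,-})\psi$. Finally, by symmetry,

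$$|Q_A(v)-Q_A(z)|=\big|\mathbb E_yd(y)\langle\mu(y),v(y)+z(y)\rangle\big|\le4\,\mathbb E_{y\sim\pi}\|\mu(y)\|.$$

Cauchy–Schwarz finishes the proof. ∎

*Proof of Lemma 3.* For a network $h$, let $e_j=\mathbb E_x(w_j-q_j)h$ and

$$\bar c_p=\mathbb E_x\alpha_ph=s^{-1/2}\sum_{j\in I_p}\sigma_je_j.$$

Cauchy–Schwarz gives $Y(h)\le s\rho(h)^2$, which proves the first claim.

Since $\mathbb E_x\alpha_p=0$ and $\|h(x)\|=1$, the objective (5) equals

$$-Y(h)+\frac1P\sum_p\|c_p-\bar c_p\|^2.$$

We have $\|\bar c_p\|\le2\sqrt s$, so some grid point is within $\delta/4$ of $\bar c_p$. A solution with additive error $\delta^2/16$ therefore has $Y(h)\ge\sup_{\mathcal H}Y-\delta^2/8$.

Fix a network $h$ with $\rho(h)>\delta$. Over the signs, $\mathbb EY(h)=\rho(h)^2$. Also,

$$\mathbb E\Big\|\sum_j\sigma_je_j\Big\|^4=\Big(\sum_j\|e_j\|^2\Big)^2+4\sum_{j<k}\langle e_j,e_k\rangle^2\le3\Big(\sum_j\|e_j\|^2\Big)^2.$$

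Apply this in each group. Minkowski's inequality then gives $\mathbb EY(h)^2\le3\rho(h)^4$. By the Paley–Zygmund inequality, $Y(h)\ge\rho(h)^2/4>\delta^2/4$ with probability at least $3/16$. On this event the probe succeeds. ∎

*Proof of Lemma 4.* The choice $v=z$ has objective value at most $\delta^2$, which gives the first claim. At the minimizer, put $b_j=\delta^{-2}\mathbb E_xq_j(z-v)$. Then $\|b_j\|\le2/\delta^2$. The gradient of (7) in $v(x)$ is

$$\frac{2\delta^2}{n}\big(v(x)-\mathbb E_jq_j(x)b_j\big).$$

The first-order optimality condition on the unit ball is exactly (8). ∎

*Proof of Proposition 2.* Every update has gain at least $\delta^2/(8s)$. By Lemma 1 there are at most $N_u$ updates, so Step 1 is entered at most $N_u+1$ times. By Lemma 3 and a union bound, with the stated probability all networks have $\rho\le\delta$ whenever Step 2 is reached.

On this event, the Gram matrix of every network is feasible for (6). Hence $Q_A(z)\le\inf_{\mathcal H}Q_A+\delta$. At termination,

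$$\|v-z\|_w\le\|v-z\|_q+\rho(v)+\rho(z)\le3\delta.$$

Lemma 2 gives $Q_A(v)-Q_A(z)\le8\sqrt{11}\,\delta<27\delta$. ∎

### B. Proof of Theorem 1

*Outer iteration.* Let $g_\delta(p)=\min_{p'}\{g(p')+\|p-p'\|^2/(2\delta)\}$ be the Moreau envelope of $g$. It is convex, its gradient is $1/\delta$-Lipschitz, its partial derivatives lie in $[-1,1]$, and $g-\delta\le g_\delta\le g$. Let $L_\delta$ be the corresponding loss.

Start with $v^0=0$. At step $i$, let $A$ be the symmetric part of

$$A_0(x,y)=-\frac\kappa2\,\mathbb E_{y'}\big[(t\,\partial_1g_\delta)(x,y,y')+(t\,\partial_2g_\delta)(x,y',y)\big].$$

The derivatives are evaluated at the distances of the indicated triplet under $v^{i-1}$. The matrix $A$ satisfies (4), and $Q_A$ is the derivative of $L_\delta$ with respect to the Gram matrix.

Let $v$ be the output of Proposition 2 for $A$. With $\gamma_i=2/(i+1)$, form the concatenation

$$v^i=\big(\sqrt{1-\gamma_i}\,v^{i-1},\ \sqrt{\gamma_i}\,v\big).$$

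It lies in the unit ball, and each distance changes by at most $\gamma_i$. By smoothness,

$$L_\delta(v^i)\le L_\delta(v^{i-1})+\gamma_i\big(Q_A(v)-Q_A(v^{i-1})\big)+\gamma_i^2/\delta.$$

For any $h\in\mathcal H$, Proposition 2 and convexity give

$$Q_A(v)-Q_A(v^{i-1})\le L_\delta(h)-L_\delta(v^{i-1})+28\delta.$$

Thus $\Delta_i=L_\delta(v^i)-L_\delta(h)-28\delta$ satisfies $\Delta_i\le(1-\gamma_i)\Delta_{i-1}+\gamma_i^2/\delta$. By induction, $\Delta_i\le4/(\delta(i+1))$ for $i\ge1$. With $N=\lceil4/\delta^2\rceil$, we obtain $L(v^N)\le L(h)+30\delta$. This proves (a).

*Binary codes.* Write $v=v^N$. Put $\lambda=4\ln(1/\delta)$ and $r'=\lceil\lambda^2/\delta^2\rceil$, and draw independent standard Gaussian vectors $G_1,\dots,G_{r'}$. Let bit $b$ of item $x$ be a random sign whose mean is $\langle G_b,v(x)\rangle/\sqrt\lambda$, clipped to $[-1,1]$. The signs are independent given the Gaussians.

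Clipping a centered Gaussian of variance at most one to $[-\sqrt\lambda,\sqrt\lambda]$ changes it by at most $e^{-\lambda/4}=\delta$ in $L^2$. For distinct $x,y$, the mean of $\lambda\langle\hat h(x),\hat h(y)\rangle$ is therefore within $2\delta$ of $\langle v(x),v(y)\rangle$. Its standard deviation is at most $\lambda/\sqrt{r'}\le\delta$. The Lipschitz property gives $\mathbb EL(\sqrt\lambda\,\hat h)\le L(v)+3\delta$, which proves (b).

*Resources.* A choice $R=O(\log(\kappa/\delta))$ makes the total failure probability at most $0.1$. The number of unary problems is at most $NR(N_u+1)$. Since $s=O(1+K_0/P)$, this is the stated bound.

The feasible Gram matrices in (6) form a bounded set that contains a ball of inverse-polynomial radius around a small multiple of the identity. So Step 2 takes polynomial time. Problem (7) is strongly convex with polynomially bounded coefficients, because $q_j\le n$.

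Each update stores $O(J)$ vectors of dimension at most $\max(r,J)$ and $J$ normalizing constants. Its maps $\tau_j$ are either a returned network or a function (8) of earlier scores. The output is therefore a head with $\mathrm{poly}(\kappa,r,1/\varepsilon)$ parameters. ∎

### C. Proof of Corollary 1

For $n$ polynomially large, the empirical mean of $t$ is within a factor $1\pm\varepsilon/100$ of $1/\kappa$ with probability at least $0.97$. Assume this event.

All scores are bounded by $2N_u$ on every input, and all stored normalizing factors are bounded by $e^{2N_u}$. Write $\mathrm{poly}$ for a polynomial in $\kappa,r,1/\varepsilon$. The head for (a) is a composition of $\mathrm{poly}$ maps, each $e^{\mathrm{poly}}$-Lipschitz in its inputs and parameters. Rounding the parameters to $W=\mathrm{poly}$ bits in total changes $v$ by at most $\varepsilon/100$ on every input.

By Sauer's lemma, the rounded outputs have at most $2^W(n+1)^{VrT}$ restrictions to any $n$ items. The kernels $t\cdot(g-g(0,0))$ are bounded by 2. Write the average over distinct triples as an average of means of $\lfloor n/3\rfloor$ independent triples. Symmetrization then bounds the expected uniform deviation by

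$$O\Big(\sqrt{(W+VrT\log n)/n}\Big).$$

For $n$ polynomially large, the deviation is at most $\varepsilon/(100\kappa)$ with probability at least $0.97$. The same holds for one fixed network within $\varepsilon/100$ of the population optimum. This transfers (a). The rounding analysis for (b) holds for each pair of inputs, so it transfers as well. ∎

## Appendix C. Proof of Theorem 2

*One block.* Each update has $|\mathbb E_ke_k|>\delta$, and hence gain greater than $\delta^2$. By Lemma 1, a block solves at most $2\delta^{-2}\ln(2\kappa)+1$ unary problems, each with $2K$ centers. When it stops, every $c$ and every $h\in\mathcal H$ satisfy

$$F_w(\varphi_c;c)\le F_q(\varphi_c;c)+\delta\le F_q(h;c)+\delta\le F_w(h;c)+2\delta.\tag{9}$$

*Good centers exist.* Let $h^*$ be optimal. A *randomized table* $\pi$ assigns to each item a distribution on $Z_r$, and the items draw their codes independently. We regard hash functions as tables of point masses. We construct maps $\varphi^1,\dots,\varphi^M$ in turn and set

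$$\pi_i=\frac1M\sum_{l\le i}\varphi^l+\Big(1-\frac iM\Big)h^*,$$

where the sum denotes a mixture.

For each context $\omega_k$ of block $i$, independently draw $c^i_k$ from the product of the distributions that $\pi_{i-1}$ assigns to its two items. Let $\varphi^i=\varphi_{c^i}$ in that block. The table $\pi_{i-1}$ depends only on earlier blocks. Conditionally on it, the pairs $(\omega_k,c_k^i)$ are therefore independent and identically distributed.

Define

$$\hat\Gamma(x,z)=\mathbb E_k\,w_k(x)\ell_{\omega_k}(z;c^i_k),$$

let $\Gamma(x,z)$ be its conditional expectation, and put $\eta_i=\mathbb E_x\max_z|\hat\Gamma(x,z)-\Gamma(x,z)|$. Symmetrization and the finite-class bound over the $2^r$ codes, followed by Jensen's inequality, give

$$\mathbb E\eta_i\le\sqrt{8(r+1)\,\mathbb E_x\mathbb E_{\omega\sim\nu}w_\omega(x)^2/K}\le\delta.$$

The last step uses $\mathbb E_xw_\omega^2\le\kappa$.

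The items of a triplet are distinct, so its expected loss is trilinear in their three distributions. Expand $L_\ell$ along $\pi_i-\pi_{i-1}=(\varphi^i-h^*)/M$. There are three positions and $\nu$ has density $d/2$, so the linear terms sum to

$$\frac6M\,\mathbb E_x\big[\Gamma(x,\varphi^i(x))-\Gamma(x,h^*(x))\big]\le\frac6M(2\delta+2\eta_i),$$

where the inequality follows from (9). The other terms sum to at most $3(2/M)^2+(2/M)^3\le20/M^2$.

By Markov's inequality, the average of the $\eta_i$ is at most $20\delta$ with probability at least $0.95$. On this event, summing over $i$ gives

$$L_\ell(\pi_M)\le L_\ell(h^*)+272\delta.$$

*Finding them.* There are $4^{rKM}$ choices of centers. Draw $O(rKM/\delta^2)$ fresh triplets with probability proportional to $t$. With probability at least $0.95$, they estimate the expected loss of every choice within $\delta$. The best empirical choice then has excess loss at most $274\delta=\varepsilon$.

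A triplet is drawn by rejection with $\kappa$ expected queries. The law $\nu$ is an equal mixture of a uniform context and a random triplet with a uniform position deleted. Each $d(\omega)$ takes $O(n)$ queries. The searches give the stated running time. ∎

## Appendix D. Proof of Theorem 3

We first compare a random codeword per class with a random codeword per item.

**Lemma 5.** *Let $X$ consist of $C$ classes of equal size, let $\psi_x:Z_r\to\mathbb R$ be arbitrary, and let $a>0$. Write $\Psi(h)=\sum_x\psi_x(h(x))$. There is a number $\theta$ such that:*

*(i) if $h^*$ gives each class an independent uniform codeword, then $\Pr[\Psi(h^*)>\theta]\le e^{-a}$;*

*(ii) if $h$ gives each item an independent uniform codeword, then $\Pr[\Psi(h)\ge\theta]\ge p:=e^{-13(na/C+r+1)}$.*

*Proof.* Let $\mathrm{KL}$ denote relative entropy with respect to the uniform law. Define

$$\theta=\max\Big\{\sum_x\mathbb E_{\nu_x}\psi_x\ :\ \sum_x\mathrm{KL}(\nu_x)\le na/C\Big\},$$

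where each $\nu_x$ is a distribution on $Z_r$.

Suppose that (i) fails, and condition on $\Psi(h^*)>\theta$. The conditional law of the $C$ codewords has relative entropy at most $a$. By superadditivity, the relative entropies of its marginals sum to at most $a$. Giving each item the marginal of its class is then feasible and has value greater than $\theta$, a contradiction.

For (ii), take a maximizing family $(\nu_x)$. Let $\mu_x=\max\psi_x-\mathbb E_{\nu_x}\psi_x$, and let $x_0$ maximize $\mu_x$. Replace $\nu_{x_0}$ by a point mass at a maximizer of $\psi_{x_0}$, and let $\nu'$ be the resulting product law. Under $\nu'$, the event $E=\{\Psi\ge\theta\}$ is

$$\sum_{x\ne x_0}\big(\max\psi_x-\psi_x(h(x))\big)\le\sum_{x\ne x_0}\mu_x+\mu_{x_0}.$$

Thus $\nu'(E)\ge1/13$ by Fact 2, or trivially if $\mu_{x_0}=0$. Also $\mathrm{KL}(\nu')\le na/C+r\ln2$. Data processing gives

$$\mathrm{KL}(\nu')\ge\nu'(E)\ln\frac1{\Pr[E]}-\ln2,$$

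where $\Pr$ is the uniform law. This proves (ii). ∎

*Construction.* Put $a=B\ln2+\ln(20T)$, and take $p$ from Lemma 5. The sets $\{h:\Psi(h)\ge\theta\}$ are traces of halfspaces in $\mathbb R^{n2^r}$ on $2^{rn}$ points. By Sauer's lemma there are at most $H_0=(2^{rn}+1)^{n2^r+1}$ of them.

Let $\mathcal D$ be a list of $\lceil p^{-1}\ln(20H_0)\rceil$ independent uniform maps $X\to Z_r$, the *decoys*. Then

$$\ln|\mathcal D|\le13na/C+O(r+\ln n).\tag{10}$$

Draw $h^*$ independently as in Lemma 5(i), and let $\mathcal H=\mathcal D\cup\{h^*\}$. The solver returns an exact minimizer. It breaks ties in a fixed order that puts the decoys first. We describe four events, each of probability at least $0.95$.

*1) The hidden function is perfect.* Two uniform codewords are at normalized distance less than $1/4$ with probability at most $e^{-r/8}$. A union bound over pairs of classes shows that $h^*$ has zero hinge loss with the required probability.

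*2) The decoys meet every large halfspace.* A fixed set of uniform measure at least $p$ misses $\mathcal D$ with probability at most $1/(20H_0)$. So $\mathcal D$ meets every set $\{\Psi\ge\theta\}$ of measure at least $p$.

*3) The hidden function exceeds no threshold.* Run the algorithm against $\mathcal D$ alone. Its queries are then independent of $h^*$. For each query and each choice $c$ of centers, apply Lemma 5 with $\psi_x=-u(x,\cdot\,;c)$. With probability at least $1-T2^Be^{-a}=0.95$, all of these satisfy $\Psi(h^*)\le\theta$.

On events 2 and 3, for each query and each $c$, some decoy has unary loss at most that of $h^*$. By induction on the queries, the runs against $\mathcal H$ and against $\mathcal D$ coincide. The algorithm therefore receives only decoys.

*4) No head succeeds with $T$ decoys.* Fix a head and a sequence of $T$ indices in $\mathcal D$. The inputs of the head are independent and identically distributed across the items. Exchanging the positive and the negative shows that the ranking error, averaged over the coins of the head, has mean $1/2$.

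Each item belongs to a fraction $3/n$ of the triplets. By McDiarmid's inequality, the error is below $0.49$ with probability at most $e^{-n/45000}$. By (10) and the assumption on $T$, the logarithm of the number of heads and index sequences is at most

$$W+13\cdot10^{-7}n+O\big(C(r+\ln n)\big).$$

For $n$ at least a suitable polynomial in $C,r,W$, this is less than $n/45000-\ln20$. So every such choice has error at least $0.49$, with the required probability.

The four events hold together with probability at least $0.8$. By averaging, there is a fixed pair $(\mathcal D,h^*)$ for which they hold with probability at least $0.8$ over the coins of the algorithm. This pair satisfies (i) and (ii). ∎
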